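# Time Complexity of Recurrent Neural Networks with Both Unbounded Precision and Growing Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be made Turing-complete by unbounded precision or by growing memory modules. We ask what it gains from having both, measured by the time that a bounded-precision RNN with growing memory needs to simulate $T$ of its steps exactly and online. For saturated-linear networks with rational parameters, the answer depends on the number of modules. Every unbounded-precision RNN with one module can be simulated in time $\mathcal O(T\log^2T)$, although the module may hold $\Theta(T^2)$ digits. There is an RNN with two modules whose simulation takes time $\Omega(T^{3/2})$, however many modules the simulator has. Three modules are as fast as any fixed number, up to logarithmic factors, and they count the closed walks of any fixed length in a directed graph in quasi-linear time. Under the $k$-Cycle Hypothesis, the exponent of the obvious quadratic simulation is therefore optimal from three modules on.

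## 1 Introduction

A network with finitely many neurons needs some unbounded resource to run arbitrary algorithms. Siegelmann and Sontag [2] used precision, storing a tape in the digits of a neuron. Chung and Siegelmann [1] kept the precision bounded and attached *growing memory modules*, which are stacks of neurons operated by the RNN. They present the two resources as alternatives. However, their module stores whatever value its push neuron holds, so it can also be attached to an unbounded-precision RNN. This makes no new function computable. Does it make computation faster?

After $T$ steps, the modules may hold $\Theta(T)$ numbers of $\Theta(T)$ digits each, and the RNN adds two such numbers in one step. A bounded-precision RNN with growing memory can follow it digit by digit in time $\mathcal O(T^2)$. We show that the necessity of this overhead depends on the number of modules in the simulated network.

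| Modules | Time for online simulation at bounded precision |
|---|---|
| One | $\mathcal O(T\log^2T)$ for every network |
| Two | $\Omega(T^{3/2})$ for some network |
| Three or more | No exponent below 2 works for all networks, under the $k$-Cycle Hypothesis |

For two modules we also obtain a tight bound in terms of precision. On runs that use $p=\mathcal O(\sqrt T)$ digits, the worst-case simulation time is $\Theta(pT)$.

The main result is the upper bound for one module. The simulator avoids writing down the stored numbers. At each of logarithmically many time scales, it divides the run into intervals in which every value read or computed is a linear function of just two state vectors. Such a division exists because the push and pop pairs of one stack are nested. Within an interval, floating-point arithmetic is reliable except at a bounded number of severe cancellations, which are referred to the next scale. A second module breaks the nesting and lets the RNN revisit long numbers. A third lets it sort them quickly.

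Stacks of continuous values are common in stack-augmented RNNs [3, 4]. Theoretical work has mostly simulated discrete machines by networks [1, 2, 5, 6]. In the other direction, rational networks have long been known to admit polynomial-time simulation [2]. For unbounded-precision networks with modules, we know of no earlier subquadratic simulation and no earlier polynomial separation between numbers of modules.

Several ingredients have precedents. Working at geometrically growing precisions is the idea of the half-GCD algorithm [7], recently adapted to curves on surfaces by Bell and Schleimer [8]. Those algorithms follow a bounded number of integers, whereas a module holds an unbounded number. The principle that short linear forms detect only a few scales of a vector underlies the work of Frank and Tardos [9], and the division of a run into time blocks follows [10]. Section 4 uses Hennie's counting argument [11]. Section 5 uses the storage layout of Hennie and Stearns [12] and an indexing device of Potechin and Shallit [13].

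Section 2 fixes the model. Sections 3, 4 and 5 treat one, two, and three or more modules. Section 6 states what remains open.

## 2 Background and Notation

An RNN with input bits $i(t)$ is updated by

$$\mathbf x(t)=\sigma\big(W\mathbf x(t-1)+\mathbf w\,i(t)+\mathbf b\big),\qquad \sigma(y)=\min(1,\max(0,y)).\tag{1}$$

Each growing memory module [1, Definition 1] is an initially empty stack with its own push neuron $u$ and pop neuron $o$. Two rules are applied after (1). First, if $u>0$, its value is pushed and $u$ is reset to 0. Second, if $o=0$, the top entry (if any) is discarded, and $o$ receives the new top entry, or a default value if there is none.

A *network* is an RNN with finitely many modules whose weights, biases, initial values and default values are rational. Its output at step $t$ is $1\{x_1(t)>0\}$. It has *bounded precision* if its neurons take only finitely many values over all runs. Otherwise no restriction is placed on precision. Implied constants may depend on the networks involved.

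A simulator is allowed several steps per input bit. The current bit stays on its input line until a designated ready neuron is positive. The output at that step is its answer, and the next bit is then supplied. It *simulates $\mathcal N$ online in time $f$* if, on every input, its answers are the outputs of $\mathcal N$ and the $T$-th answer appears by step $f(T)$. The same convention applies to other machines.

Let $e_k$ be the infimum of the exponents $e$ such that every network with $k$ modules has a bounded-precision online simulator running in time $\mathcal O(T^e)$. The simulator may have any finite number of modules.

Let $q\ge2$ be a common denominator of the parameters of a network. A run *uses $p$ digits* if all its values are multiples of $q^{-p}$. A Turing machine follows $T$ steps of such a run in time $\mathcal O(pT)$ by base-$q$ arithmetic. One can always take $p=T+1$.

It is convenient to program networks through a variant of the addition machines of [15]. A *linear machine* has a finite control, a register vector $x\in\mathbb Q^d$ with a fixed initial value, and $k$ stacks of vectors. The control sees the input bit and the signs of the coordinates of $x$. At each step it selects one of finitely many instructions of the following forms, where $A$ and $A'$ are rational matrices:

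- set $x\leftarrow Ax$;
- push $x$ onto a stack;
- pop $y$ from a nonempty stack and set $x\leftarrow Ax+A'y$.

A constant coordinate provides affine maps, and marked bottom entries provide emptiness tests.

**Lemma 1.** *The following online simulations have constant slowdown.*

*(a) A network with $k$ modules can be simulated by a linear machine with $k$ stacks and registers in $[-1,1]$.*

*(b) A linear machine with $k\ge1$ stacks can be simulated by a network with $k$ modules for as long as its registers stay in $[-1,1]$.*

*(c) Bounded-precision networks and deterministic multitape Turing machines can simulate each other.*

The proof is in Appendix A. Part (c) is essentially the multitape form of [1, Theorem 2]. It gives $1\le e_1\le e_2\le\dots\le2$.

We use the fact that a multitape Turing machine multiplies and divides $n$-bit integers in time $\mathcal O(n\log n)$ [16].

## 3 Unbounded-Precision RNNs with One Growing Memory Module

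Consider $T$ steps of a linear machine with one stack, and write $x_t\in\mathbb Q^d$ for its register vector after step $t$. A push at step $r+1$ stores $x_r$, and we call $r$ the *stamp* of that entry. We may assume that step 1 pushes an entry that is never popped. Every step has a *step equation*

$$x_t=A_tx_{t-1}\qquad\text{or}\qquad x_t=A_tx_{t-1}+A_t'x_r,\tag{2}$$

where the second form applies when stamp $r$ is popped.

For a fixed integer $q\ge2$, say that a matrix $B$ has *height at most $h$* if $q^hB$ is integral and each row of $B$ has $\ell_1$-norm at most $q^h$. Height bounds add under multiplication. Choose $q$ so that $x_0$ and all instruction matrices $A$ and $(A\ \ A')$ have height at most 1.

Put $D=2d$, fix a power of two $K\ge32D$, and let $L_j=K^j$. Let $J$ be the least integer with $L_J>T$.

**Definition 1.** *Let $0\le j\le J$.*

- *A $j$-epoch is an integer interval $[sL_j,(s+1)L_j)$. It becomes complete at time $(s+1)L_j$.*
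- *Its root is the least of its stamps on the stack at that time, if there is one. Such a stamp is called a $j$-root.*
- *A time $t\ge0$ is a $j$-break if $L_j$ divides $t$ or step $t$ pops a $j$-root.*
- *A $j$-frame is the interval from a $j$-break $a$ up to, but excluding, the next $j$-break. Its anchors are $a$ and the greatest $j$-root $b$ on the stack at time $a$, with $b=0$ if $a=0$. Its vector is $(x_a,x_b)\in\mathbb Q^D$.*

*Example.* Take epochs of length 4 and the instructions push, push, pop, push, pop, push, push, update, pop, pop. The stack holds stamps $0,3$ at time 4 and stamps $0,5,6$ at time 8, so the roots are 0 and 5. The breaks are $0,4,8,10$. The frame vectors are $(x_0,x_0)$, $(x_4,x_0)$, $(x_8,x_5)$ and $(x_{10},x_0)$.

Write $z_j$ for the vector of the current $j$-frame. Every time is a 0-break, so the first half of $z_0$ is the current register vector. At the other extreme, $z_J=(x_0,x_0)$ throughout. The levels in between are connected by matrices with short entries.

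**Lemma 2.** *There are at most $2T/L_j+1$ frames of level $j$. For $j<J$, each lies within one $(j+1)$-frame, and*

$$z_j=B_jz_{j+1}\tag{3}$$

*for a matrix $B_j$ of height at most $2L_{j+1}$, called its link. A multitape Turing machine that receives the executed instructions one at a time can produce each link when its frame begins, in total time $\mathcal O(T\log^2T)$.*

Multiplying all the links at every step would be too expensive. Rounding them is also insufficient, because the machine branches on exact signs, including zero. The next lemma provides these signs.

**Lemma 3.** *Given the links as their frames begin, a multitape Turing machine can determine the signs of all coordinates of $x_t$ at each time $t\le T$, in total time $\mathcal O(T\log^2T)$.*

In outline, each frame keeps $D$ independent linear forms and floating-point approximations of their values at $z_j$. A requested form is expanded in this basis. If the resulting sum suffers severe cancellation, the frame obtains the value from level $j+1$ and exchanges the new form into its basis. A determinant bound shows that at most $D^2$ exchanges occur in a frame, however long it lasts. Full proofs of the two lemmas are in Appendices B and C.

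**Theorem 1.** *Every network with one growing memory module can be simulated online in time $\mathcal O(T\log^2T)$ by a multitape Turing machine, and hence by a bounded-precision network with finitely many modules. In particular, $e_1=1$.*

*Proof.* By Lemma 1(a), it suffices to simulate a linear machine with one stack. Suppose first that $T$ is known. The control state, the input bit and the signs of $x_t$ determine instruction $t+1$. Lemma 2 then supplies the new links, and Lemma 3 supplies the signs of $x_{t+1}$. No future input is used, and the total time is $\mathcal O(T\log^2T)$.

For unknown $T$, store the input and use the horizons $2,4,8,\dots$. On reaching a horizon, restart with the next one and suppress the answers already given. The total cost is within a constant factor of the last bound. Finally, apply Lemma 1(c). ∎

## 4 Unbounded-Precision RNNs with Two Growing Memory Modules

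Two modules form a tape whose cells hold numbers. If each cell encodes $m$ bits, then any of $m^2$ bits can be reached in $\mathcal O(m)$ steps.

Consider a linear machine with two stacks, a register $v$ for the current cell, and a register $w$ for reading. Both start at 0. Using the fractal encoding of [2], the machine obeys the following commands from its input.

| Command | Effect |
|---|---|
| append $\beta\in\{0,1\}$ | $v\leftarrow(v+2\beta+1)/4$ |
| right | push $v$ on stack 1, then pop stack 2 into $v$ (use 0 if it is empty) |
| left | the same with the stacks exchanged |
| copy | $w\leftarrow v$ |
| emit | output $\beta=1\{w>1/2\}$ and set $w\leftarrow4w-2\beta-1$ |

*Example.* Appending 0 and then 1 gives $v=\frac34+\frac1{16}$. After a copy, two emit commands output 1 and then 0.

Let $\mathcal N_2$ be the network obtained from Lemma 1(b). We insert idle steps so that every command takes the same constant number of steps, with its code read and its output produced at fixed positions.

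**Theorem 2.** *There is a constant $C$ with the following property. For every bounded-precision online simulator of the two-module network $\mathcal N_2$, there is $c>0$ such that, whenever $m\ge1$ and $T\ge Cm^2$, some input of length at most $T$ makes the simulator take at least $cmT$ steps while $\mathcal N_2$ uses only $\mathcal O(m)$ digits.*

*Proof.* An $m\times m$ table of bits can be loaded with $\mathcal O(m^2)$ commands, one row per cell, ending at the first cell. *Query $i$* moves right $i-1$ times, copies, emits $m$ times, and moves back. It outputs row $i$ and preserves the table. Its input string has length $\mathcal O(m)$ and does not depend on the table. During loading and queries, the registers stay in $[-1,1]$ and use $\mathcal O(m)$ digits.

Fix a simulator. For a given input, its next $\tau$ steps are determined by its neuron values and the top $\tau+1$ entries of each module (all entries, if there are fewer). Call this information a *view*. Bounded precision implies that there are at most $2^{\gamma(\tau+1)}$ views, for a constant $\gamma$. For large $m$, let $\tau=\Theta(m^2)$ be the greatest integer with $\gamma(\tau+1)<m^2$.

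Call a view *fast* if each of the $m$ queries, started from that view, is completely answered within $\tau$ steps. The answers from a fast view spell out one table. There are fewer than $2^{m^2}$ views, so some table $X$ is spelled out by no fast view.

Load $X$. After any sequence of queries, the simulator must still answer every possible next query according to $X$. Its view is therefore not fast, and some next query takes more than $\tau$ steps. Choose such a query each time. If $C$ is large enough, $\Omega(T/m)$ queries fit into an input of length $T$, and their total cost is $\Omega(mT)$.

For the finitely many small values of $m$, decrease $c$, since every answer takes at least one step. ∎

Theorem 2 matches the upper bound $\mathcal O(pT)$ of Section 2 throughout the range $p=\mathcal O(\sqrt T)$. Together with Theorem 1, it also separates one module from two when both networks have unbounded precision.

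**Corollary 2.1.** *Every bounded-precision online simulator of $\mathcal N_2$ needs time $\Omega(T^{3/2})$, so $e_2\ge3/2$. Every online simulator of $\mathcal N_2$ with one module needs time $\Omega(T^{3/2}/\log^2T)$, even with unbounded precision.*

*Proof.* Take $m=\lfloor\sqrt{T/C}\rfloor$ for the first claim. For the second, suppose that a one-module simulator runs in time $f$. The proof of Theorem 1 recovers both its output and its ready signal, so it yields a bounded-precision simulator running in time $\mathcal O(f\log^2f)$. Hence $f\log^2f=\Omega(T^{3/2})$. ∎

## 5 Unbounded-Precision RNNs with Three or More Growing Memory Modules

The append and emit operations implement a stack of bits inside one register. A linear machine can therefore run a multitape Turing machine in its registers with constant slowdown [2]. We use these *discrete tapes* for all bookkeeping, leaving the stacks free for long numbers.

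With three stacks, the machine can permute the top $N$ entries of a stack in $N\log^{\mathcal O(1)}N$ steps, given their target positions on a discrete tape. It uses radix sort, starting from the least significant bit. In one pass, it distributes the entries onto the other two stacks according to the current bit, and then returns one group after the other. Each group is reversed twice, so the pass is stable. The same pass is applied to the list of target positions.

**Theorem 3.** *(a) Every network with a fixed number of modules can be simulated online by a network with three modules in time $T\log^{\mathcal O(1)}T$.*

*(b) For every fixed $\kappa\ge3$, there is a network with three modules that counts the closed walks of length $\kappa$ in a directed graph in $m\log^{\mathcal O(1)}m$ steps. The graph is given as a list of $m$ distinct edges on vertices $0,\dots,n-1$, with $n\le2m$.*

*Proof.* By Lemma 1, it suffices to work with linear machines whose registers stay in $[-1,1]$.

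(a) As in Theorem 1, we may assume that $T$ is known. Divide each simulated stack, from the top, into segments $0,1,\dots,\lfloor\log_2T\rfloor+1$. Let $n_i$ be the total size of its segments $0,\dots,i$. Begin with dummy entries, so that $n_i=2^{i+1}$. On one physical stack, store all segments numbered 0 at the top, then all segments numbered 1, and so on. Pushes and pops act on the segments numbered 0.

After step $t$, let $2^j$ be the largest power of two dividing $t$. In each simulated stack, move the boundaries between segments $0,\dots,j+1$ to restore $n_i=2^{i+1}$ for all $i\le j$. Each $n_i$ is reset every $2^i$ steps and otherwise changes by at most one per step. Thus $2^i\le n_i\le3\cdot2^i$. In particular, $n_{j+1}\ge2^{j+1}$, so the restoration is possible.

The restoration permutes the top $\mathcal O(2^j)$ physical entries, and it occurs at most $T/2^j$ times for each $j$. Summing the sorting costs gives $T\log^{\mathcal O(1)}T$.

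(b) Copy the graph to a discrete tape, and let $M$ be its adjacency matrix. Let $Z$ be the least power of two above $n^{\kappa+1}$. Define

$$P_0(v)=Z^v,\qquad P_{s+1}(v)=\sum_{u\to v}P_s(u).$$

Then

$$S:=\sum_vZ^{n-1-v}P_\kappa(v)=\sum_{u,v}(M^\kappa)_{uv}\,Z^{\,n-1+u-v}.\tag{4}$$

There are fewer than $Z$ walks of length $\kappa$, so no carries occur in base $Z$. The digit of $Z^{n-1}$ in $S$ is the required count $\operatorname{tr}M^\kappa$.

All numbers involved are below $Z^{2n}$. We represent them in units of $Z^{-2n}$, a value obtained by $\mathcal O(n\log n)$ halvings. Repeated doubling places the list $P_0$ on a stack in $\mathcal O(n\log n)$ further steps.

To obtain $P_{s+1}$, traverse $P_s$ together with the edges sorted by source, and push one copy of $P_s(u)$ for each edge $u\to v$. Sort these $m$ entries by target and add the entries with equal target, using 0 for a vertex with no incoming edge. This takes $m\log^{\mathcal O(1)}m$ steps.

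After $\kappa$ rounds, Horner's rule gives $S$ with $\mathcal O(n\log n)$ doublings and additions. Finally, extract its $\mathcal O(n\log n)$ binary digits by repeatedly comparing with $1/2$, subtracting $1/2$ when possible, and doubling. ∎

The *$k$-Cycle Hypothesis* [14] asserts that for every $\varepsilon>0$ there is a length $\kappa$ such that no algorithm on a random-access machine detects a simple $\kappa$-cycle in a directed graph with $m$ edges in time $\mathcal O(m^{2-\varepsilon})$.

**Corollary 3.1.** *We have $e_k=e_3$ for all $k\ge3$. If the $k$-Cycle Hypothesis holds, then $e_3=2$.*

*Proof.* The first claim follows from Theorem 3(a). If $e_3<2$, then Theorem 3(b) gives an $\varepsilon>0$, independent of $\kappa$, such that closed $\kappa$-walks can be counted in time $\mathcal O(m^{2-\varepsilon})$.

Apply color-coding [17]. Color the vertices randomly by $\mathbb Z/\kappa\mathbb Z$, and keep only the edges that increase the color by one. Every remaining closed $\kappa$-walk is a simple cycle, and a given simple $\kappa$-cycle survives with probability at least $\kappa^{-\kappa}$. The perfect hash families used in [17] replace the random choice by $\mathcal O_\kappa(\log m)$ explicit colorings. Thus $\kappa$-cycles can be detected in time $\mathcal O(m^{2-\varepsilon/2})$ for every $\kappa$, contrary to the hypothesis. ∎

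This conditional argument also applies to simulators that have random-access memory and see the whole input in advance.

## 6 Discussion and Conclusion

Precision and growing memory can replace each other as sources of Turing completeness, but their combination can be polynomially faster than either. We have proved

$$1=e_1<\tfrac32\le e_2\le e_3=e_4=\dots\le2.$$

Two modules, the number used in [1] for Turing completeness at bounded precision, is exactly the number at which unbounded precision starts to give a polynomial advantage in online computation.

The exact value of $e_2$ remains open, because Theorem 2 is tight only up to precision $\mathcal O(\sqrt T)$. That theorem concerns online simulators with stack or tape memory. The equality $e_3=2$ is conditional. Theorem 1 relies on discrete pushes and pops, and we make no claim about differentiable stacks that blend several entries in one step.

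# Supplementary Material

## A Proof of Lemma 1

(a) Keep the neuron values in registers. For each argument $y$ of $\sigma$, the signs of $y$ and $y-1$ select the correct affine piece. Dividing these quantities by a fixed constant keeps them in $[-1,1]$. The module rules need only sign tests and stack operations, and a top entry is read by popping it and pushing it back.

For (b) and (c), we first show that a network can execute any finite flowchart with the following instructions, on registers with values in $[0,1]$:

1. Assign to the registers the values $\sigma(f)$, where each $f$ is an affine function of the registers, the pop neurons and the input.
2. Branch on a register known to hold 0 or 1.
3. Push a register, with no effect if it is 0.
4. Discard the top entry of a module and read the new top.

Each flowchart location has a 0/1 indicator $s$, represented as the sum of the neurons for its incoming edges. An unconditional outgoing edge has the neuron $\sigma(s)$. A branch on $\beta$ has the two neurons $\sigma(s+\beta-1)$ and $\sigma(s-\beta)$.

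A register is represented as a sum of neurons $\sigma(f-C(1-s))$, one per location. Here $f$ is its assignment at that location (the register itself if unchanged), and the integer $C$ bounds $|f|$. Only the active location contributes.

Each module has registers $U$ and $P$, normally 0, and its neurons are updated by $u=\sigma(U)$ and $o=\sigma(1-P)$. Setting $U$ to a value, or $P$ to 1, for one step performs instruction 3 or 4. The output and ready neurons likewise copy registers. Idle instructions absorb the delays. A top entry can be read without removing it by pushing 1 and then discarding.

(b) Represent a coordinate $y\in[-1,1]$ by $(y+2)/4$. This is positive, so a vector can be pushed one coordinate at a time. Linear updates become affine assignments.

To test $y>0$, push $1/2$, then $1$, then $\sigma(y)$, and discard once. The pop neuron now holds 1 if $y>0$ and $1/2$ otherwise, so $\sigma(2o-1)$ is the required bit. Discard two more entries in the first case and one in the second. Testing $-y$ as well gives the exact sign.

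(c) A bounded-precision network is a finite control with stacks over finite alphabets, so a multitape machine simulates it directly. Conversely, replace each tape by two stacks, encode the symbols by finitely many positive rationals, and use the flowchart construction. Symbols are distinguished by the sign test above. Only finitely many values occur. ∎

## B Proof of Lemma 2

*1. Nesting and counting.* A $(j+1)$-root $g$ stays on the stack from time $g+1$ until its $(j+1)$-epoch is complete. It is therefore present when its $j$-epoch becomes complete. A smaller stamp of that $j$-epoch present at that time would lie beneath $g$ and survive as long as $g$, contradicting the choice of $g$. So $g$ is a $j$-root. It follows that every $(j+1)$-break is a $j$-break, and the frames are nested.

There are $\lfloor T/L_j\rfloor+1$ multiples of $L_j$ in $[0,T]$. There are $\lfloor T/L_j\rfloor$ complete epochs, and each root is popped at most once. This bounds the number of frames.

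A root is popped only after its epoch is complete, and the stamps beneath it are smaller. Hence:

(∗) At a $j$-break, every stamp on the stack belongs to a complete $j$-epoch.

Also, if a complete epoch has a stamp on the stack, then its root is on the stack and is the least such stamp.

*2. Dependence on the anchors.* The *tail* of a root $g$ consists of the times in its epoch from $g$ onward. For $v>g$ in the tail, a stamp popped at step $v$ lies strictly between $g$ and $v$, because $g$ stays on the stack. Thus the step equation of $v$ refers only to the tail. Moreover, the tail contains no break or root of the same level after $g$.

Consider a $j$-frame with anchors $a,b$. Let $t\ge a$ be such that no $j$-break lies strictly between $a$ and $t$. Define

$$I_j(a,t)=[a,t]\cup\operatorname{tail}(b),$$

omitting the tail when $a=0$.

Every stamp $r\ge b$ that is on the stack at some time in $[a,t]$ belongs to $I_j(a,t)$. This is clear if $r\ge a$. Otherwise $r$ is on the stack at time $a$. By (∗), its epoch is complete and has its root $g$ on the stack. Then $g\le b\le r$, so $b$ lies in the same epoch and $r$ is in its tail.

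Any stamp popped during $(a,t]$ is at least $b$, since popping $b$ would create a break. We conclude:

(∗∗) The step equation of each $v\in I_j(a,t)\setminus\{a,b\}$ refers only to earlier members of $I_j(a,t)$.

There are at most $2L_j$ such times $v$. Substitute their equations in increasing order. Each substitution raises the height bound by at most one, so every $x_v$ is expressed in $(x_a,x_b)$ by a matrix of height at most $2L_j$. When $a=b=0$, use the first block of coordinates.

*3. The links.* At time 0, take all links to be the identity. Suppose that a $j$-frame begins at $t>0$ with anchors $t,b'$, inside a $(j+1)$-frame with anchors $a,b$. Either $b=0$, or $b$ is a $j$-root on the stack at time $t$. In both cases $b'\ge b$. Thus $t$ and $b'$ belong to $I_{j+1}(a,t)$, and part 2 gives (3) with height at most $2L_{j+1}$.

*4. Coarse equations.* Call the $j$-breaks and $j$-roots *$j$-marks*. The *level-$j$ equation* of a $j$-mark $v>0$ is obtained from its step equation by substituting step equations until only $j$-marks remain on the right.

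Let $a$ be the last $j$-break before $v$. By (∗∗), the substitution stays in $I_j(a,v)$. The only earlier marks there are the two anchors and possibly the root of the epoch of $a$. The equation therefore has at most three terms and height at most $2L_j$. With its time labels, it occupies $\mathcal O(L_j+\log T)$ bits.

Regard (2) as a graph with matrix-labeled edges pointing backward in time. Each coefficient just described is the sum of the matrix products along paths that stop at the first mark they reach. The coefficients of a link are the analogous sums for paths that stop at an anchor of the parent frame.

Every $(j+1)$-mark is a $j$-mark. Cutting paths at $j$-marks therefore shows that substituting level-$j$ equations produces exactly the level-$(j+1)$ equations and the links of part 3. In particular, the same height bounds hold when these matrices are computed one level at a time.

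The equations can be formed online. A $j$-root smaller than a $j$-break $t$ belongs to an epoch that is complete at time $t$, since otherwise it would be on the stack at time $t$, contrary to (∗). So the marks after the previous $j$-break and up to $t$ are $t$ itself and, possibly, the root of an epoch completed at $t$. Call these the *new* marks.

*5. The algorithm.* The Turing machine maintains three structures.

- The stack of stamps.
- For each $j<J$, a list $\Lambda_j$. Let $a,b$ be the anchors of the current $(j+1)$-frame and let $t$ be the latest $j$-break. The list holds the level-$j$ equations of the $j$-marks in $I_{j+1}(a,t)\setminus\{a,b\}$.
- An archive, with one *record* for every complete $(j+1)$-epoch that still has a stamp on the stack. The record holds the level-$j$ equations of the $j$-marks in the tail of its root, other than the root itself.

Each list has bounded length. Indeed, $I_{j+1}(a,t)$ meets at most $2K+1$ epochs of level $j$, so it contains at most that many multiples of $L_j$ and that many $j$-roots. By (∗∗), each remaining listed mark pops one of these roots.

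On receiving instruction $t$, update the stamps, find the largest $j^*$ such that $t$ is a $j^*$-break, and delete the records whose root has just been popped. Then do the following.

1. For $j=0,\dots,j^*$ in order, append the equations of the new $j$-marks to $\Lambda_j$. For $j=0$, this is the step equation. For $j>0$, compute them by substitution in $\Lambda_{j-1}$.
2. For each $(j+1)$-epoch that has just become complete and has a root, copy its record from $\Lambda_j$ into the archive. The required equations are in $\Lambda_j$ because the tail contains no $(j+1)$-break after the root.
3. Find the anchors of the new frames. For each $j<j^*$, replace $\Lambda_j$ by the record of the $(j+1)$-epoch containing the top stamp.
4. For each $j\le j^*$, compute $B_j$ by substitution in $\Lambda_j$.

These operations preserve the stated contents of the lists and the archive. By (∗∗) and part 4, every equation needed in a substitution is available.

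*6. The cost on tapes.* We show that the work at level $j$ costs $\mathcal O(L_j\log T)$ per $j$-break.

Store the lists and anchors in order of level, in fields of $\mathcal O(L_j+\log T)$ cells. Reaching field $j$ costs $\mathcal O(L_j+j\log T)$. A substitution uses a bounded number of arithmetic operations on $\mathcal O(L_j)$-bit integers, which are performed on scratch tapes.

A popped stamp is a $j$-root exactly when its epoch was already complete and the stamp beneath it lies in an earlier epoch. Testing one level for a break thus costs $\mathcal O(\log T)$, and we stop at the first failure. A new root or second anchor is found by scanning at most $L_j+1$ stamps from the top.

Order the archive by the starting times of the epochs, placing higher levels first in a tie. Whenever the record of a $j$-epoch is inserted, copied or deleted, no later epoch has a stamp on the stack. All records after its position therefore belong to its own subepochs. Including the record itself, they occupy at most

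$$\sum_{i\le j}\frac{L_j}{L_i}\,\mathcal O(L_i+\log T)=\mathcal O(L_j\log T)$$

cells. The operation can be carried out from the end of the archive within this bound.

The total time is

$$\sum_{j\le J}\Big(\frac{2T}{L_j}+1\Big)\,\mathcal O(L_j\log T)=\mathcal O(T\log^2T).\qquad∎$$

## C Proof of Lemma 3

*1. Queries.* A *level-$j$ query* is a row $\ell\in\mathbb Q^D$ of height at most $4L_j$. Its answer must be a binary floating-point number $y$, with an $\mathcal O(L_j)$-bit mantissa, such that

$$|y-\ell z_j|\le q^{-L_j}\,|\ell z_j|.\tag{5}$$

Such an answer has the exact sign of $\ell z_j$, including when that value is zero. Thus $d$ queries at level 0 give the signs of $x_t$.

Every $x_t$ has height at most $T+1$. A nonzero value $|\ell z_j|$ therefore lies between $q^{-\mathcal O(T)}$ and $q^{\mathcal O(T)}$, and floating-point exponents need $\mathcal O(\log T)$ bits.

Level $J$ answers directly from the constant vector $(x_0,x_0)$. For $j<J$, we have $\ell z_j=(\ell B_j)z_{j+1}$, and $\ell B_j$ has height at most $4L_j+2L_{j+1}\le4L_{j+1}$. A query may therefore be *referred* to level $j+1$. We show that each frame needs at most $D+D^2$ referrals.

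*2. A determinant bound.* Fix a frame of level $j<J$, and write $L=L_j$, $z=z_j$ and $G=q^{8DL}$. Multiplying a query by $q^{4L}$ gives an integer row of $\ell_1$-norm at most $q^{8L}$. Every minor formed from such rows has absolute value at most $G$, and a nonzero minor has absolute value at least 1. By Cramer's rule, when a query is a linear combination of independent queries, all coefficients have absolute value at most $G$.

**Claim.** *If the queries $\ell_1,\dots,\ell_s$ have nonzero values at $z$ and satisfy $|\ell_{i+1}z|\le|\ell_iz|/(4G)$ for all $i<s$, then $s\le D$.*

Suppose that the rows are dependent, and take the largest $i$ such that $\ell_i$ is in the span of the later rows. Those later rows are independent, so

$$|\ell_iz|\le G\sum_{r>i}|\ell_rz|\le\frac{G}{4G-1}\,|\ell_iz|<|\ell_iz|.$$

This contradiction proves the claim.

*3. Answering a query.* Set $\eta=q^{-KL}$ and $\theta=1/(16G^2)$. Since $K\ge32D$ and $D\ge2$,

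$$(2D+1)\eta\le\tfrac12\,\theta\,q^{-L}.\tag{6}$$

The frame stores a basis of queries $\ell_1,\dots,\ell_D$ and numbers $y_i$ with $|y_i-\ell_iz|\le\eta|\ell_iz|$. It starts with the unit rows, at the cost of $D$ referrals. Frames that begin together are initialized from the highest level downward.

Given a query $\ell$, solve $\ell=\sum_ic_i\ell_i$ exactly. Let $\mu=\max_i|c_iy_i|$, attained at $i^*$. If $\mu=0$, then $\ell z=0$, and the answer is 0. Otherwise compute a floating-point number $y$ within $\eta\mu$ of $\sum_ic_iy_i$. An $\mathcal O(L)$-bit mantissa suffices. Since $|\ell_iz|\le2|y_i|$, inequality (6) gives

$$|y-\ell z|\le(2D+1)\eta\mu\le\tfrac12\,\theta\mu\,q^{-L}.\tag{7}$$

There are two cases.

i. If $|y|\ge\theta\mu$, then $|\ell z|\ge\theta\mu/2$. So (7) implies (5), and we return $y$.

ii. If $|y|<\theta\mu$, refer the query and obtain a value $y'$ with relative error at most $\eta$. Replace $(\ell_{i^*},y_{i^*})$ by $(\ell,y')$. The rows remain a basis because $c_{i^*}\ne0$. Return $y'$ rounded to $\mathcal O(L)$ bits with relative error at most $q^{-L}/2$. This satisfies (5), because $\eta\le q^{-L}/8$.

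In case ii, the new row and the row it replaces satisfy

$$|\ell z|\le2\theta\mu\le4\theta G\,|\ell_{i^*}z|=\frac{|\ell_{i^*}z|}{4G}.$$

A row with value zero is never replaced, since $\mu>0$. The Claim applies to the successive rows with nonzero value in any one basis position. Each position is therefore replaced at most $D$ times, and the frame makes at most $D+D^2$ referrals.

*4. The cost.* Level 0 receives $\mathcal O(T)$ queries. By Lemma 2, level $j\ge1$ receives at most

$$(D+D^2)(2T/L_{j-1}+1)=\mathcal O(T/L_j+1)$$

queries. Store the link, the basis and the pending query of each level in a field of $\mathcal O(L_j+\log T)$ cells, with the fields in order of level.

Apart from the work done at higher levels, a query needs a bounded number of visits to this field and its neighbors. It also needs a bounded number of arithmetic operations on $\mathcal O(L_j)$-bit integers, and of additions and comparisons of exponents. Its cost is $\mathcal O(L_j\log T)$. Summing over the $\mathcal O(\log T)$ levels gives $\mathcal O(T\log^2T)$. ∎
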